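# In What Sense Are Plausible Values Better Than Their Prior?

Claude

*Autonomous unpublished manuscript*

The marginal distribution of plausible values is never farther from the true ability distribution, in Kullback-Leibler divergence, than the prior that generated it. We prove that this is the only guarantee of its kind: a lower semicontinuous criterion that plausible values never worsen must be a function of that divergence. The proof determines which distributions can be approached when each survey takes the plausible value distribution of the previous survey as its prior. Starting from a normal prior, and using logistic items with only two discriminations, these are exactly the distributions whose divergence does not exceed that of the prior. In the Rasch model the same holds among distributions with the correct mean and variance.

Key words: plausible values, item response theory, Kullback-Leibler divergence, EM algorithm, controllability.

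## 1. Introduction

An educational survey observes response patterns $\mathbf x$ that follow a known item response theory (IRT) model $p(\mathbf x\mid\theta)>0$, in order to learn the density $f$ of the ability $\theta$. The analyst chooses a population model $g$ and draws a *plausible value* (PV) from the posterior of each person (Mislevy, 1991). With $p_g(\mathbf x)=\int p(\mathbf x\mid\theta)g(\theta)\,d\theta$, the PVs have marginal density

$$\tilde g(\theta)=g(\theta)\sum_{\mathbf x}p(\mathbf x\mid\theta)\frac{p_f(\mathbf x)}{p_g(\mathbf x)},\tag{1}$$

where the sum has finitely many terms.

We keep $f$ fixed and write $\Delta(g)=\int f\ln(f/g)$ for the Kullback-Leibler (KL) divergence. A *prior* is a density $g$ on $\mathbb R$ that is positive almost everywhere and has $\Delta(g)<\infty$. The distribution functions of $f$ and $g$ are $F$ and $G$. Distances and limits of densities refer to the $L^1$ norm. Recall that $\Delta$ is convex and lower semicontinuous.

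Marsman, Maris, Bechger, and Glas (2016) proved that $\tilde g$ tends to $f$ as the test grows. For a test of any length, their Theorem 1 and Lemma 1 give

$$\Delta(\tilde g)\le\Delta(g)-\sum_{\mathbf x}p_f(\mathbf x)\ln\frac{p_f(\mathbf x)}{p_g(\mathbf x)},\tag{2}$$

which amounts to Jensen's inequality applied to the sum in (1). They concluded that the PV distribution is always to be preferred to the population model as an estimate of $f$. They also suggested using the PV distribution of an earlier edition of a survey to improve the prior.

Surveys, however, report means and percentages above cut scores, and Marsman et al. measured fit with the Kolmogorov-Smirnov (KS) distance. For which criteria are PVs sure to be at least as good as their prior? The following example shows that the choice matters.

*Example 1.* Let $g$ be standard normal and let $f$ be $\mathcal N(0,\sigma^2)$ with $\sigma>1$. The test is one Rasch item with response function $P$ and difficulty $b>0$. The function $G-F$ is odd and is positive for $\theta>0$, where $P'(\theta)>P'(-\theta)$. Hence $\int P(f-g)=\int P'(G-F)>0$. By (1), $\tilde g/g$ is strictly increasing, so the PV distribution function satisfies $\tilde G<G$ everywhere. The prior had the correct mean and the PVs do not. Moreover, $F-G$ equals the KS distance at some point, and there $F-\tilde G$ is larger. By symmetry, every Rasch item with $b\ne0$ makes both the mean and the KS distance worse.

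To treat all criteria at once, we follow the PVs through many editions of a survey. Let

$$P_{a,b}(\theta)=\frac1{1+e^{-a(\theta-b)}}.$$

An *item bank* consists of all items $(a,b)$ with difficulty $b\in\mathbb R$ and discrimination $a$ in a given non-empty set $A\subset(0,\infty)$. The Rasch model has $A=\{1\}$, and the two-parameter logistic (2PL) model has $A=(0,\infty)$. We write $T_{a,b}\,g$ for the density (1) when the test is the single item $(a,b)$.

**Definition.** A density $q$ is *reachable* from $g$, written $g\rightsquigarrow q$, if it is a limit of densities $T_{a_k,b_k}\cdots T_{a_1,b_1}g$, with $k\ge0$ and all items in the bank.

Each $T_{a,b}$ is continuous, so reachability is transitive. By (2) and lower semicontinuity, $g\rightsquigarrow q$ implies $\Delta(q)\le\Delta(g)$. Our main result is the converse, so that

$$g\rightsquigarrow q\quad\Longleftrightarrow\quad\Delta(q)\le\Delta(g).\tag{3}$$

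We prove (3) for every prior in the 2PL model. For priors that are finite mixtures of normal distributions, two discriminations suffice. In the Rasch model we prove it when $g$ and $q$ have the mean and variance of $f$.

The map (1) is one step of the EM algorithm for a mixing distribution, and inequalities such as (2) go back to Csiszár and Tusnády (1984). Siahkoohi and Alemohammad (2026) iterate the map with one fixed measurement model. Kartik, Lee, and Suen (2021) show that it moves the mean toward the truth under likelihood-ratio orderings, and that this can fail without them. Bonhomme and Weidner (2022) show that posterior averages minimize worst-case bias under local misspecification.

Closest to our question are two counterexamples. Fallis and Lewis (2016) show that conditioning on a true event can worsen the Brier score. Jacobs (2021, Remark 1) asks which divergences between the *data* distributions decrease under (1), and rules out total variation. There are also axiomatic characterizations of KL divergence (e.g., Csiszár, 1991; Baez & Fritz, 2014), which assume a form of locality or additivity. The characterization that follows from (3) assumes neither. To our knowledge, the reachable set has not been determined before.

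Section 2 studies the items at which the prior predicts the data correctly. Section 3 shows that two such items allow every small movement that does not increase $\Delta$, and Section 4 passes from small movements to (3). We then draw the implications for the comparison of PVs with their prior, and close with a discussion.

## 2. One-Item Surveys and Their Crossings

Let $m_g(a,b)=\int P_{a,b}\,g$ be the proportion correct under $g$, and call $d_g=m_f-m_g$ the *residual*. Suppressing the item, (1) becomes

$$Tg=g\left\{1+\frac{d_g\,(P-m_g)}{m_g(1-m_g)}\right\}=\frac{1-m_f}{1-m_g}\,g\,(1+\kappa_gP),\qquad \kappa_g=\frac{d_g}{m_g(1-m_f)}>-1.\tag{4}$$

If $d_g=0$, then $Tg=g$. Otherwise (2) gives $\Delta(Tg)<\Delta(g)$ for every prior $g$.

Since $\partial_bP=-aP(1-P)$, induction gives the following fact:

$$\partial_b^kP_{a,b}\text{ is a polynomial in }P_{a,b}\text{ of degree exactly }k+1\text{, without constant term.}\tag{5}$$

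**Lemma 1.** *If $g\ne f$, then for every $a>0$ the function $d_g(a,\cdot)$ is real analytic and not identically zero.*

*Proof.* On the strip $|\operatorname{Im}b|<\pi/(2a)$, the function $P_{a,b}(\theta)$ is holomorphic in $b$ and bounded by one. This gives analyticity. If the residual vanished identically, then by (5) the bounded variable $P_{a,0}(\Theta)$ would have the same moments under $f$ and $g$. It would then have the same distribution, and so would $\Theta$. □

For $g\neq f$, an item $(a,b)$ of the bank is a *crossing* of $g$ if $d_g(a,\cdot)$ changes sign at $b$, that is, has a zero of odd order there. The crossing is *simple* if the order is one. Let

$$\mathcal O=\{\text{densities }g\ne f\text{ with at least two crossings}\}.$$

The two crossings may have equal or different discriminations. Because $|d_g-d_{g'}|\le\|g-g'\|$, a crossing persists under small changes of $g$, with the same discrimination and a nearby difficulty. In particular, $\mathcal O$ is open.

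**Lemma 2.** *Let $g\ne f$, let $a\in A$, and suppose that $d_g(a,b_0)=0$. Each of the following holds for all $b\ne b_0$ sufficiently close to $b_0$.*

*(i) Given a crossing $(a',c_0)$ of $g$ and a neighborhood of $c_0$, the density $T_{a,b}\,g$ has a simple crossing $(a',c)$ with $c$ in that neighborhood.*

*(ii) The density $T_{a,b}\,g$ has a crossing with discrimination $a$.*

*Proof.* By (4), the residual of $T_{a,b}\,g$ at the item $(a',c)$ is

$$d_g(a',c)-d_g(a,b)R(b,c),\qquad R(b,c)=\frac{\operatorname{Cov}_g(P_{a,b},P_{a',c})}{m_g(a,b)\{1-m_g(a,b)\}}.\tag{6}$$

The function $R$ is smooth, and it is positive because both response functions are strictly increasing. By Lemma 1, $d_g(a,b)$ is small and non-zero.

For (i), the crossing persists, so (6) has a zero $c$ that tends to $c_0$ as $b\to b_0$. At this zero $d_g(a',c)=d_g(a,b)R(b,c)\ne0$, and the derivative of (6) with respect to $c$ equals

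$$d_g(a',c)\left\{\frac{\partial_cd_g(a',c)}{d_g(a',c)}-\frac{\partial_cR(b,c)}{R(b,c)}\right\}.$$

The first ratio tends to infinity in absolute value, because $c_0$ is a zero of finite order. The second stays bounded. Hence the zero is simple.

For (ii), take $a'=a$. By (i), we may assume that $d_g(a,\cdot)$ does not change sign, say $d_g(a,\cdot)\ge0$. Then (6) is negative at $c=b_0$. It remains positive at a fixed $c$ with $d_g(a,c)>0$. □

## 3. Local Reachability

An item close to a crossing changes the density to first order and the divergence only to second order. Many such items can therefore move the density along a level set of $\Delta$. Moving by many nearly lossless steps is an idea familiar from adiabatic processes (Lieb & Yngvason, 1999) and from products of projections (Kopecká & Müller, 2014).

The difficulty here is that two crossings supply only two directions in an infinite-dimensional space. We obtain the others from Lie brackets, in the manner of Chow (1939); see Heintze and Liu (1999) for a Hilbert space version of his theorem.

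Fix a prior $g$. Let $\mathcal B$ be the Banach space of continuous functions on $[-\infty,\infty]$ that vanish at $-\infty$, with the supremum norm. For $u\in\mathcal B$ put

$$g_u=\frac{ge^u}{\int ge^u},\qquad D(u)=\Delta(g_u)=\Delta(g)-\int uf+\ln\int ge^u.$$

We abbreviate the subscript $g_u$ to $u$. The function $D$ and the map $b\mapsto P_{a,b}\in\mathcal B$ are smooth, and

$$D'(u)w=\int w\,(g_u-f),\qquad d_u(a,b)=-D'(u)P_{a,b}.\tag{7}$$

The derivative of $d_u(a,b)$ with respect to $u$, in the direction $w$, is $-\operatorname{Cov}_u(P_{a,b},w)$. Define

$$C=\{u:g\rightsquigarrow g_u\},\qquad\Omega=\{u:g_u\in\mathcal O\}.$$

The set $\Omega$ is open, and $D'\ne0$ on it. The set $C$ is closed and contains $0$. By (4), for every item in the bank,

$$u\in C\quad\Longrightarrow\quad u+\ln\{1+\kappa_u(a,b)P_{a,b}\}\in C.\tag{8}$$

A point $u\in C$ has the *local property* if $C$ contains every $v$ sufficiently close to $u$ with $D(v)\le D(u)$. We use it through the following *continuation argument*. Suppose that a continuous path starts in $C$, that $D$ is non-increasing along it, and that each of its points in $C$ has the local property. Then the whole path lies in $C$. Indeed, the largest initial time interval on which it lies in $C$ is closed, and the local property would extend that interval if it ended early.

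A vector $w$ is *tangent* at $v\in C$ if $\operatorname{dist}(v+tw,C)=o(t)$ as $t\downarrow0$. The distance function is Lipschitz, so the tangent vectors at $v$ form a closed cone. A smooth vector field $X$ on an open set $U$ is *free* if $X(v)$ and $-X(v)$ are tangent at every $v\in C\cap U$.

**Lemma 3.** *Let $U\subset\Omega$ be open.*

*(i) An integral curve of a free field that meets $C$ lies in $C$.*

*(ii) The free fields on $U$ are closed under addition, multiplication by smooth functions, and the bracket $[X,Y]=Y'X-X'Y$.*

*(iii) If all vectors in $\ker D'(v)$ are tangent at $v$, for every $v\in C\cap U$, then every $u\in C\cap U$ has the local property.*

*Proof.* Part (i) is the flow invariance theorem (Brezis, 1970; Martin, 1973). A proof is given in the Appendix.

In (ii), closure under multiplication is immediate. Let $\phi^X$ and $\phi^Y$ be the local flows of two free fields, and let $v\in C\cap U$. By (i), for small $|t|$ the points

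$$\phi^X_t\phi^Y_tv=v+t(X+Y)(v)+o(t),\qquad\phi^Y_{-t}\phi^X_{-t}\phi^Y_t\phi^X_tv=v+t^2[X,Y](v)+o(t^2)$$

lie in $C$. Interchanging $X$ and $Y$ gives the other sign of the bracket.

For (iii), since $D'(u)\ne0$, a neighborhood $U_0\subset U$ of $u$ is diffeomorphic to the product of a ball in $\ker D'(u)$ and an interval, with $D$ as the last coordinate. A field that is constant in these coordinates, with last coordinate zero, is free by assumption. By (i), each level set of $D$ in $U_0$ is either contained in $C$ or disjoint from it.

Now take a crossing $(a,b_0)$ of $g_u$. As $b$ varies near $b_0$, the right side of (8) traces a continuous curve in $C\cap U_0$ through $u$. On this curve $D<D(u)$ for $b\ne b_0$. The curve therefore meets every level in some interval $(D(u)-\delta,D(u)]$, which proves the local property. □

**Lemma 4.** *If $u\in C$ and $g_u$ has two simple crossings, then $u$ has the local property.*

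*Proof.* By the implicit function theorem, the crossings extend to distinct simple crossings $(a_1,b_1(v))$ and $(a_2,b_2(v))$ of $g_v$. These depend smoothly on $v$ in a neighborhood $U$ of $u$. For $i=1,2$ define

$$V_i^{(k)}(v)=\partial_b^kP_{a_i,b}\big|_{b=b_i(v)},\qquad V_i=V_i^{(0)},\qquad s_i(v)=\partial_bd_v(a_i,b)\big|_{b=b_i(v)}\ne0.$$

Differentiating the identity $d_v(a_i,b_i(v))=0$ gives

$$b_i'(v)w=\frac{\operatorname{Cov}_v(V_i,w)}{s_i},\qquad\big(V_i^{(k)}\big)'w=(b_i'w)\,V_i^{(k+1)}.\tag{9}$$

The function $\kappa_v(a_i,\cdot)$ has a simple zero at $b_i(v)$. For small $t$ of either sign, it therefore takes the value $t$ at some $b=b_i(v)+O(t)$. If $v\in C$, then (8) provides a point $v+tV_i(v)+O(t^2)$ of $C$. Thus $V_1$ and $V_2$ are free, and $D'V_i=0$ by (7). Every field obtained from them by the operations of Lemma 3(ii) is again free and annihilates $D$.

Put $c=\operatorname{Cov}_v(V_1,V_2)>0$. From (9),

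$$[V_1,V_2]=c\left(\frac{V_2^{(1)}}{s_2}-\frac{V_1^{(1)}}{s_1}\right).$$

Hence $Z_1=V_1^{(1)}-(s_1/s_2)V_2^{(1)}$ is one of these fields.

The functions $V_1(v)$ and $V_2(v)$ are distinct, and both increase from $0$ to $1$. Their covariance matrix is therefore non-singular. By (9), some combination $W$ of $V_1$ and $V_2$, with smooth coefficients, satisfies

$$b_1'W=1,\qquad b_2'W=0.$$

This field moves the first crossing and holds the second in place. Define $Z_{k+1}=[W,Z_k]$. We claim that

$$Z_k=V_1^{(k)}+\text{a smooth combination of }V_1,\dots,V_1^{(k-1)},V_2,V_2^{(1)}.\tag{10}$$

This holds for $k=1$. If it holds for $k$, then by (9) the field $Z_k'W$ equals $V_1^{(k+1)}$ plus a combination of $V_1,\dots,V_1^{(k)},V_2,V_2^{(1)}$. No term $V_2^{(2)}$ appears, because $b_2'W=0$. The field $W'Z_k$ is a combination of $V_1,V_1^{(1)},V_2,V_2^{(1)}$. This proves (10) for $k+1$.

Fix $v\in C\cap U$, and let $E$ be the linear span of the values of $V_1,V_2,Z_1,Z_2,\dots$ at $v$. The vectors in $E$ are tangent at $v$ and lie in $\ker D'(v)$. By (10) and (5), the space $E+\mathbb RV_2^{(1)}(v)$ contains every polynomial in $V_1(v)$ without constant term. By the Weierstrass theorem, it is dense in $\mathcal B$.

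Since $D'(v)V_2^{(1)}=-s_2\ne0$, there is a continuous projection onto $\ker D'(v)$ along $V_2^{(1)}(v)$. It maps this dense space onto $E$, so $E$ is dense in $\ker D'(v)$. The tangent cone is closed, and Lemma 3(iii) applies. □

Crossings need not remain simple as the density changes. The next theorem removes that requirement.

**Theorem 1.** (Local Reachability Theorem) *Every point of $C\cap\Omega$ has the local property. Hence a continuous path in $\Omega$ that starts in $C$, and along which $D$ is non-increasing, lies in $C$.*

*Proof.* Let $v\in C\cap\Omega$, and let $w$ satisfy $D'(v)w<0$. We show that $v+tw\in C$ for small $t>0$. The closure of the set of such $w$ contains $\ker D'(v)$, so Lemma 3(iii) and the continuation argument then give the theorem.

Choose an open ball $U$ around $v$ and a set $A_0\subset A$ of at most two elements with the following property. For every $y\in U$, we have $D'(y)w<0$, and $g_y$ has two crossings with discriminations in $A_0$. Choose $\tau>0$ with $v+\tau w\in U$.

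By Lemma 2(i) and (8), points of $C$ with two simple crossings come arbitrarily close to $v$. By Lemma 4, so do interior points of $C$. Let $y$ be an interior point of $C$ so close to $v$ that $y$ and $y+\tau w$ lie in $U$.

We perturb $y$ so as to avoid zeros of order three or more. Put $S=P_{1,0}$. For $a\in A_0$ and $(t,b,z)\in\mathbb R\times\mathbb R\times\mathbb R^3$, let

$$\Phi(t,b,z)=(d_u,\partial_bd_u,\partial_b^2d_u)(a,b),\qquad u=y+tw+z_1S+z_2S^2+z_3S^3.$$

The Jacobian with respect to $z$ has entries $-\operatorname{Cov}_u(\partial_b^kP,S^j)$, where $P=P_{a,b}$. By (5), its determinant is a non-zero multiple of

$$\det\big[\operatorname{Cov}_u(P^k,S^j)\big]_{k,j=1}^3=\det\big[\mathbb E_u(P^kS^j)\big]_{k,j=0}^3=\frac1{4!}\,\mathbb E\prod_{i<l}\{P(\Theta_l)-P(\Theta_i)\}\{S(\Theta_l)-S(\Theta_i)\}.$$

Here $\Theta_0,\dots,\Theta_3$ are independent with density $g_u$, and the last equality is Andréief's identity for two Vandermonde determinants. The expectation is positive because $P$ and $S$ are strictly increasing.

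Thus $\Phi^{-1}(0)$ is empty or a two-dimensional manifold, and its projection on the $z$-space has measure zero. After an arbitrarily small change of $y$, no residual $d_{y+tw}(a,\cdot)$ with $a\in A_0$ has a zero of order three or more.

Every point of the segment from $y$ to $y+\tau w$ now has two simple crossings, and $D$ decreases along the segment. By Lemma 4 and the continuation argument, the segment lies in $C$. Letting $y\to v$ gives $v+tw\in C$ for $0\le t\le\tau$. □

## 4. Global Reachability

Theorem 1 does not apply directly to the straight line from $g$ to $q$, on which $\Delta$ may fall and then rise. We keep $\Delta$ constant by lowering the density on a short interval. This can raise $\Delta$ by any amount while moving very little mass.

**Lemma 5.** *Let $g$ be a prior and $q$ a density with $\Delta(q)\le\Delta(g)$. If $(1-t)g+tq\in\mathcal O$ for $0\le t<1$, then $g\rightsquigarrow q$.*

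*Proof.* The reachable set is closed, so we may replace $q$ by an interior point of the segment. The closed segment then lies in $\mathcal O$, and $q/g$ is bounded away from zero. By compactness, for every sufficiently small $\delta\in(0,1)$, all densities within $3\delta$ of the segment lie in $\mathcal O$.

We first replace the target by one of the form $g_u$. Since $g\ne f$, the density $q_0=(1-\epsilon)q+\epsilon f$ has $\Delta(q_0)<\Delta(g)$ for $0<\epsilon<1$. Also $q_0/g\ge c$ for some $c>0$. Choose continuous functions $r_k\ge c$ on $[-\infty,\infty]$ that converge to $q_0/g$ in $L^1(g)$ and almost everywhere. Fatou's lemma, applied to $\int f\ln r_k$, gives

$$\limsup_k\Delta\Big(r_kg\Big/\!\int r_kg\Big)\le\Delta(q_0).$$

We thus obtain a density $q_1$ such that $q_1/g$ is continuous and positive on $[-\infty,\infty]$, $\|q_1-q\|<\delta$, and $\Delta(q_1)<\Delta(g)$. There is a smooth path $\gamma$ in $\mathcal B$ with $g_{\gamma(t)}=(1-t)g+tq_1$. By convexity, $D(\gamma(t))<D(0)$ for $0<t\le1$.

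Next choose a continuous function $\chi\ge0$, supported in a bounded interval $J$, such that

$$\int\chi\,(f-g)>0,\qquad\int_J(g+q_1)<\delta.$$

The first condition can be met because $f\ne g$. A partition of unity then gives the second.

The function $\psi(t,\lambda)=D(\gamma(t)-\lambda\chi)$ is convex in $\lambda$. It tends to infinity with $\lambda$, because for $\lambda\ge0$ it is at least $D(\gamma(t))+\lambda\int\chi f+\ln(1-\delta)$. Let $\lambda(t)\ge0$ be the largest root of $\psi(t,\lambda)=D(0)$.

At this root $\partial_\lambda\psi>0$. For $t>0$ this follows from $\psi(t,0)<D(0)$. For $t=0$ we have $\partial_\lambda\psi(0,0)=\int\chi(f-g)>0$, which also gives $\lambda(0)=0$. By convexity a root with positive slope is the largest root, so the implicit function theorem shows that $\lambda(t)$ is continuous.

The path $\gamma(t)-\lambda(t)\chi$ starts at $0$, and $D$ is constant on it. Outside $J$ its density is at least $g_{\gamma(t)}$, so the two densities are within $2\delta$ of each other. The path therefore lies in $\Omega$, and by Theorem 1 it lies in $C$. Its final density is within $3\delta$ of $q$. Let $\delta\to0$. □

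We will need to perturb targets. If $0<\Delta(g)<\infty$, $\Delta(q)\le\Delta(g)$, and $h$ is any density, then

$$q'=(1-\epsilon')\{(1-\epsilon)q+\epsilon f\}+\epsilon'h\tag{11}$$

satisfies $\Delta(q')\le(1-\epsilon)\Delta(g)-\ln(1-\epsilon')$. This is below $\Delta(g)$ when $\epsilon'$ is small relative to $\epsilon$. To reach $q$, it suffices to reach all such $q'$.

**Theorem 2.** (Rasch Reachability Theorem) *Suppose that the prior $g$ and the density $q$ have the same mean and the same finite variance as $f$. Then, for every bank and in particular for the Rasch model, $g\rightsquigarrow q$ if and only if $\Delta(q)\le\Delta(g)$.*

*Proof.* Only sufficiency remains to be shown, and we may assume $g\ne f$. Let $\mathcal M$ be the convex set of densities with the mean and variance of $f$. Take $h\in\mathcal M\setminus\{f\}$ and $a\in A$.

The function $m_h(a,\cdot)$ is the survival function of $\Theta+Y/a$, where $\Theta$ has density $h$ and $Y$ is an independent standard logistic variable. The first two moments of this sum are the same under $h$ and $f$. Hence

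$$\int d_h(a,b)\,db=\int b\,d_h(a,b)\,db=0.$$

By Lemma 1, the first equality forces a sign change, say at $b_0$. If it were the only one, then $\int(b-b_0)d_h(a,b)\,db$ could not vanish. Thus $\mathcal M\setminus\{f\}\subset\mathcal O$.

If the segment from $g$ to $q$ avoids $f$, apply Lemma 5. Otherwise use (11) with some $h\in\mathcal M$ outside the line through $g$ and $f$. The segment from $g$ to $q'$ then lies in $\mathcal M\setminus\{f\}$, and Lemma 5 applies to it. □

A general prior may have no crossing at all. The next lemma produces a zero of the residual at little cost, by repeating one very difficult item.

**Lemma 6.** *Let $g$ be a prior, and let $(a,b)$ be an item with $d_g(a,b)\ge0$ and $m_f(a,b)\le1/7$. Then $T_{a,b}^k\,g$ converges to a density $g^*$ such that $g^*/g$ is bounded away from zero and infinity, $d_{g^*}(a,b)=0$, and*

$$\|g^*-g\|\le14\,m_f(a,b)\ln\frac1{1-G(b)}.$$

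*Proof.* Write $g_k=T_{a,b}^k\,g$, $m=m_f(a,b)$, $m_k=m_{g_k}(a,b)$, and $\omega=m/(1-m)\le1/6$. By (6), each step multiplies the residual at $(a,b)$ by

$$1-\frac{\operatorname{Var}_{g_k}(P)}{m_k(1-m_k)}\in(0,1).$$

Hence $m_k$ is non-decreasing and $y_k=1-m_k/m$ lies in $[0,1)$. Equation (4) reads

$$\frac{g_{k+1}}{g_k}=\frac{1+\kappa_kP}{1+\omega y_k},\qquad y_k\le\kappa_k=\frac{\omega y_k}{m_k}\le\frac{\omega y_k}{m_0}.$$

This ratio is at least $e^{-\omega y_k}$ everywhere. For $\theta\ge b$ we have $P\ge1/2$. Since $\ln(1+y/2)\ge y/3$ on $[0,1]$, the ratio is at least $e^{y_k/6}$ there. The mass above $b$ cannot exceed one, so

$$Y=\sum_ky_k\le6\ln\frac1{1-G(b)}.$$

The product of the ratios therefore converges uniformly to a function bounded away from zero and infinity, and $m_k\to m$. Finally, $g^*\ge e^{-\omega Y}g$ gives $\|g^*-g\|\le2\omega Y$, and $\omega\le7m/6$. □

Call a prior $g$ *admissible* for the bank if $A$ is unbounded, or if $A$ contains two distinct values of $a$ for which

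$$\liminf_{b\to\infty}m_f(a,b)\ln\frac1{1-G(b)}=0,\qquad\liminf_{b\to-\infty}\{1-m_f(a,b)\}\ln\frac1{G(b)}=0.\tag{12}$$

Admissibility is preserved when $g$ is multiplied by a function bounded away from zero and infinity. In particular it is preserved by (1), for any test.

In the 2PL model every prior is admissible. A prior that is a finite mixture of normal distributions is admissible whenever $A$ has at least two elements. To see this, note that the logarithms in (12) are then $O(b^2)$. For small $c>0$, Jensen's inequality gives

$$c\int\theta^2f\le\Delta(g)+\ln\int e^{c\theta^2}g<\infty.$$

Hence $m_f(a,b)\le1-F(b/2)+e^{-ab/2}=o(b^{-2})$, and the left tail is treated in the same way.

**Theorem 3.** (Reachability Theorem) *Let $g$ be an admissible prior and $q$ any density. Then $g\rightsquigarrow q$ if and only if $\Delta(q)\le\Delta(g)$.*

*Proof.* Again we may assume $g\ne f$ and $\Delta(q)\le\Delta(g)$.

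Suppose first that $g\in\mathcal O$. Fix two distinct discriminations in $A$. Choose $b_k\to\infty$ such that $m_f(a,b_k)\le4^{-k}$ and $1-m_f(a,-b_k)\le4^{-k}$ for both. Let $h$ be the density that spreads mass $2^{-k-1}$ over each of the intervals $[b_k,b_k+1]$ and $[-b_k-1,-b_k]$, for $k\ge1$. Then $m_h(a,b_k)$ and $1-m_h(a,-b_k)$ are at least $2^{-k-2}$.

Consider any density that dominates a positive multiple of $h$. For large $k$, its residual is negative at $b_k$ and positive at $-b_k$. It thus has a crossing for each of the two discriminations, and lies in $\mathcal O$. With this $h$ in (11), the whole segment from $g$ to $q'$ lies in $\mathcal O$. Lemma 5 gives $g\rightsquigarrow q'$, and hence $g\rightsquigarrow q$.

Suppose next that $g$ has at most one crossing. We claim that $g$ reaches admissible priors that are arbitrarily close to it and have more crossings. Given $\epsilon>0$, we first find a discrimination $a\in A$ without a crossing, and difficulties $b_+$ and $b_-$, such that

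$$m_f(a,b_+)\le\tfrac17,\qquad m_f(a,b_+)\ln\frac1{1-G(b_+)}<\epsilon,$$

and such that the mirror-image inequalities hold at $b_-$.

Under (12) this is immediate, since one of the two discriminations has no crossing. If $A$ is unbounded, the log-sum inequality gives

$$\{1-F(b)\}\ln\frac{1-F(b)}{1-G(b)}\le\int_b^\infty f\ln\frac fg\longrightarrow0\qquad(b\to\infty).$$

It follows that $\{1-F(b)\}\ln[1/\{1-G(b)\}]\to0$, and likewise on the left. For fixed $b$ we have $m_f(a,b)\to1-F(b)$ as $a\to\infty$. We can therefore choose $b_\pm$ first and then a large $a$ without a crossing.

The residual $d_g(a,\cdot)$ has constant sign. Reflecting the ability scale if necessary, assume that it is non-negative. Lemma 6 gives a reachable prior $g^*$ within $14\epsilon$ of $g$, with $d_{g^*}(a,b_+)=0$. For small $\epsilon$ we have $g^*\ne f$. By Lemma 2(ii), one more arbitrarily small step creates a crossing with discrimination $a$. An existing crossing of $g$ has a different discrimination and persists. This proves the claim.

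Applying the claim at most twice, we reach admissible priors $g'\in\mathcal O$ arbitrarily close to $g$. If $\Delta(q)<\Delta(g)$, lower semicontinuity lets us choose $g'$ with $\Delta(g')>\Delta(q)$. Then $g\rightsquigarrow g'\rightsquigarrow q$ by the first case. If $\Delta(q)=\Delta(g)$, approximate $q$ by (11). □

## 5. Implications

Theorem 3 concerns long sequences of surveys. Its main consequence concerns a single survey.

### 5.1. Which criteria are sure to improve?

A *criterion* is any function $L$ from the admissible priors to $[-\infty,\infty]$, with smaller values preferred. It may depend on $f$ and on the bank in any way.

**Theorem 4.** (Uniqueness Theorem) *For a lower semicontinuous criterion $L$, the following are equivalent:*

*(a) $L(\tilde g)\le L(g)$ for every admissible prior $g$ and every test;*

*(b) $L(T_{a,b}\,g)\le L(g)$ for every admissible prior $g$ and every item in the bank;*

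*(c) $L$ is a non-decreasing function of $\Delta$.*

*A continuous criterion has these properties only if it is constant.*

*Proof.* By (2), (c) implies (a), and (a) contains (b). Assume (b), and let $g$ and $q$ be admissible with $\Delta(q)\le\Delta(g)$. By Theorem 3, $q$ is a limit of densities $g_k$, each obtained from $g$ by finitely many one-item surveys. Hence $L(q)\le\liminf L(g_k)\le L(g)$, which is (c).

Now let $L$ be continuous and satisfy (c), and take any admissible $g$ and $q$. Choose an interval with positive mass under $f$ and small mass under $g$. Multiply $g$ by a small constant on this interval and normalize. This gives admissible priors $g'$, arbitrarily close to $g$, with $\Delta(g')\ge\Delta(q)$. Thus $L(q)\le L(g')$, and continuity gives $L(q)\le L(g)$. Interchanging $g$ and $q$ completes the proof. □

The KS, total variation, and Hellinger distances to $f$ are continuous. So is the error in the percentage above a cut score, and so is any continuous combination of such quantities. Each of them, unless it is constant, is made worse by the PVs for some prior and some item. Adding a large multiple of $\Delta$ does not help, because the sum is still not a function of $\Delta$. If it were, the continuous term would be one too, and lowering the density on a short interval as above would show it to be constant.

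Theorem 2 gives a Rasch version by the same argument. Suppose that $f$ has finite variance, and that a lower semicontinuous function on the set of all priors is never increased by a Rasch item. Then it is a non-decreasing function of $\Delta$ on the priors with the correct mean and variance.

### 5.2. What if the test is fixed?

An institution may want a guarantee only for the test that it uses. Among the usual divergences

$$\Delta_\varphi(g)=\int f\,\varphi(g/f),\qquad\varphi\text{ convex on }(0,\infty),\quad\varphi(1)=0,$$

this weaker demand still singles out $\Delta$, however long the test is.

**Theorem 5.** *Let $f$ be positive, and fix a test for which some $p(\mathbf x_0\mid\cdot)$ is not almost everywhere constant. Suppose that $\Delta_\varphi(\tilde g)\le\Delta_\varphi(g)$ whenever $g/f$ is bounded away from zero and infinity. Then $\Delta_\varphi=c\,\Delta$ for some $c\ge0$.*

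*Proof.* Let $S_1=\{\theta:p(\mathbf x_0\mid\theta)>p_f(\mathbf x_0)\}$, and let $S_2$ be its complement. Put

$$\eta=1_{S_1}-\int_{S_1}f,\qquad e_{\mathbf x}=\int p(\mathbf x\mid\cdot)\,\eta f,\qquad H=\sum_{\mathbf x}\frac{e_{\mathbf x}}{p_f(\mathbf x)}\,p(\mathbf x\mid\cdot).$$

Then $\int Hf=0$ and $e_{\mathbf x_0}>0$, so that

$$\int_{S_1}Hf=\int\eta Hf=\sum_{\mathbf x}\frac{e_{\mathbf x}^2}{p_f(\mathbf x)}>0.$$

For $i=1,2$, choose points $0<r_i<1<r_i'$ at which $\varphi$ is differentiable. Define $\alpha_i$ by $\alpha_ir_i+(1-\alpha_i)r_i'=1$. Lyapunov's theorem states that the range of a finite non-atomic vector measure is convex (Rudin, 1991, Theorem 5.5). Hence $S_i$ has a subset that carries the fraction $\alpha_i$ of $\int_{S_i}p(\mathbf x\mid\cdot)f$, simultaneously for all $\mathbf x$. Let $\rho$ equal $r_i$ on this subset and $r_i'$ on the rest of $S_i$.

For small $|t|$, the function $g_t=f\rho\,(1+t\eta)$ is a density with $p_{g_t}(\mathbf x)=p_f(\mathbf x)+te_{\mathbf x}$. By (1),

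$$\tilde g_t=f\rho\,\{1+t\eta-tH+O(t^2)\},$$

uniformly in $\theta$. Since $H$ is a linear combination of the functions $p(\mathbf x\mid\cdot)$, it follows that

$$\Delta_\varphi(\tilde g_t)-\Delta_\varphi(g_t)=-t\int\rho\,\varphi'(\rho)Hf+o(t)=-t\,(c_1-c_2)\int_{S_1}Hf+o(t),$$

where $c_i=\alpha_ir_i\varphi'(r_i)+(1-\alpha_i)r_i'\varphi'(r_i')$.

The left side is non-positive for both signs of $t$, so $c_1=c_2$. The two pairs were chosen independently, so all pairs give the same value $c_0$. This says that

$$\frac{r\varphi'(r)-c_0}{r-1}=\frac{r'\varphi'(r')-c_0}{r'-1}$$

for all points of differentiability $r<1<r'$. Both sides must equal a constant $\beta$. A convex function is locally absolutely continuous, so integration gives $\varphi(r)=\beta(r-1)-c\ln r$ with $c=\beta-c_0$. Convexity gives $c\ge0$, and the linear term contributes nothing to $\Delta_\varphi$. □

### 5.3. Does recycling the prior settle down?

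When every edition improves on the previous one, we might expect the successive PV distributions at least to converge. They need not, even when the population never changes and there is no sampling error.

**Corollary.** *Let $g$ be admissible and let $0<r<\Delta(g)$. There is an infinite sequence of one-item surveys, starting from $g$, in which $\Delta$ decreases strictly at every step and every density $q$ with $\Delta(q)\le r$ is a limit point of the PV distributions.*

*Proof.* Let $q_1,q_2,\dots$ run through a countable dense subset of $\{q:\Delta(q)\le r\}$, visiting each element infinitely often. Suppose that at stage $j$ the current density $h$ is admissible and has $\Delta(h)>r$.

Lower $q_j$ by a constant factor on a short interval of positive $f$-mass, and normalize. The divergence depends continuously on the factor and tends to infinity as the factor tends to zero. We thus obtain $q_j'$ within $1/j$ of $q_j$, with $r<\Delta(q_j')<\Delta(h)$.

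By Theorem 3, finitely many surveys bring $h$ within $1/j$ of $q_j'$. By lower semicontinuity, this can be done with a final divergence above $r$. Continue with stage $j+1$, and discard all steps with residual zero, which change nothing. Infinitely many steps remain, because more than one density has $\Delta\le r$. □

## 6. Discussion

Inequality (2) is a complete description of the sense in which PVs are sure to improve on their prior. For an admissible prior, every distribution that it permits can be approached by recycling PVs through one-item surveys. No other lower semicontinuous ranking of distributions is respected, apart from those that merely introduce ties into the ranking by $\Delta$. A guarantee for any other reported quantity must therefore use more information, such as the ordering assumptions of Kartik et al. (2021) or the length of the test.

These results do not say that PVs are typically worse than the population model. They are also compatible with the consistency theorem of Marsman et al. (2016), in which the prior is fixed and the test grows. Our items are chosen with knowledge of $f$, the number of persons is treated as infinite, and the proofs give no bound on the number of editions.

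Two questions remain open. We do not know whether condition (12) can be dropped when the discriminations are bounded. Nor have we determined the full reachable set in the Rasch model. There, heavy tails guarantee only one crossing, whereas Lemma 4 needs two.

## Appendix: Proof of Lemma 3(i)

Let $x$ be an integral curve of a free field $X$, with $x(0)\in C$. The set $C$ is closed and $-X$ is also free, so it suffices to show that $x(\tau)\in C$ for all small $\tau>0$.

Choose a ball in $U$, centered at $x(0)$, on which $\|X\|\le M$ and $X$ has Lipschitz constant $K>0$. Take $\tau$ so small that $x([0,\tau])$ lies in the concentric ball of half the radius. For small $\epsilon>0$, the set

$$\Sigma=\{(t,y)\in[0,\tau]\times C:\ \|y-x(t)\|\le\epsilon e^{2Kt}\}$$

is non-empty and complete, and its points $y$ lie in the original ball. Ekeland's (1974) variational principle, applied to the bounded continuous function $(t,y)\mapsto-t$, gives a point $(t,y)\in\Sigma$ such that

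$$(M+2)(t'-t)\le|t'-t|+\|y'-y\|\qquad\text{for all }(t',y')\in\Sigma.$$

Suppose that $t<\tau$. By tangency, there are points $y'=y+sX(y)+o(s)$ in $C$ as $s\downarrow0$. For small $s$ they satisfy

$$\|y'-x(t+s)\|\le(1+Ks)\,\epsilon e^{2Kt}+o(s)\le\epsilon e^{2K(t+s)}.$$

Thus $(t+s,y')\in\Sigma$, and so $(M+2)s\le(M+1)s+o(s)$, which is impossible. Hence $t=\tau$ and $\operatorname{dist}(x(\tau),C)\le\epsilon e^{2K\tau}$. Let $\epsilon\to0$. □
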